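# Loss as Inconsistency, by Inspection: Check a Witness, Skip the Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson (2022) proved that many standard objectives are the inconsistencies of natural probabilistic dependency graphs (PDGs). They include cross entropy, log accuracy, squared error, regularized likelihoods, Rényi divergences, the ELBO and its variants, and free energy. We give a short, self-contained proof of the whole collection. To evaluate an inconsistency, we name one joint distribution and check that a sum of log ratios depends only on variables whose law is already prescribed. Gibbs' inequality then shows that the distribution is optimal. No infimum is exchanged with an expectation, no Gaussian integral is evaluated, and no earlier result about PDGs is used. Along the way, we repair a few of the original statements that are false as printed.

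## 1 INTRODUCTION

The inconsistency of a PDG is an infimum over all joint distributions, while a loss function is usually an explicit formula. To show that the two agree, one apparently has to solve an optimization problem, and a new one for each loss. But it is often much easier to recognize an optimum than to derive it.

PDGs were introduced by Richardson and Halpern (2021). Richardson (2022), whose paper we call *the source*, showed that their inconsistencies reproduce a long list of familiar objectives. That list has since become the basis of a general learning algorithm (Richardson et al. 2026). The source labels no single statement a theorem. Its main result is the list itself: the nineteen statements numbered 2 through 20, with their corollaries. We prove all of them.

The proof rests on one observation. If $p$ is a belief, $\nu$ is a proposed optimum, and $\mu$ is a competitor, then
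$$\log\frac{\mu}{p}=\log\frac{\nu}{p}+\log\frac{\mu}{\nu},$$
and the last term has nonnegative expectation under $\mu$. Sum this over the edges of a PDG. The score of $\mu$ is then at least the $\mu$-expectation of a fixed function built from $\nu$. If all competitors give that function the same expectation as $\nu$ does, then $\nu$ is optimal. We call such a $\nu$ a *witness*. Table 1 lists the ones we need.

| Objective | Source | Here | Witness |
|---|---|---|---|
| Surprisal, cross entropy, marginal likelihood, KL | 2–4, 9, 19, 20 | 2 | data, completed by the posterior |
| Supervised cross entropy | 5 | 3 | forced |
| Log accuracy | 6 | 4 | inputs conditioned on a correct answer |
| Squared error, Gaussian predictors | 7, 16 | 5 | precision-weighted Gaussian |
| Regularizers | 8 | 6 | forced |
| Rényi and related divergences | 10 | 7 | normalized geometric mean |
| ELBO, VAE, $\beta$-VAE | 11–13, 17, 18 | 8 | forced |
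| Free energy | 14 | 9 | normalized product of factors |
| Expected cost | 15 | 10 | forced |

Table 1: Statement numbers in the source and in this paper. "Forced" means that the constraints leave only one distribution.

The ingredients are classical. For a single relative entropy, the witness criterion is the information projection argument of Csiszár (1975) and Topsøe (1979); see also Grünwald and Dawid (2004). We apply it edge by edge. For binary forecasts, the same sum of log ratios is the arbitrage profit of Paleka et al. (2025), and Predd et al. (2009) use a related comparison of scores. The variational formula for Rényi divergence appears in Shayevitz (2011) and in van Erven and Harremoës (2014, Theorem 30). The device of evaluating a constant ratio of densities at a convenient point is used for exponential families by Nielsen and Nock (2020). Our contribution is to reduce the entire list to this one check.

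What does that save? Where the witness is forced, the source already argues by substitution, and its proof of Lemma 10 is close to ours. The savings are in the remaining cases. The source minimizes over conditional distributions for marginal likelihood, invokes a theorem about conditioning for accuracy, and imports two earlier PDG results for free energy. Its Gaussian calculation runs for several pages and needs an auxiliary claim.

The literature just cited shortens the Gaussian case to three steps: move the infimum inside the expectation over inputs, establish the Rényi formula, and evaluate that formula for Gaussians. This is the simplest earlier route we know. A witness removes the first two steps, and the same three-line lemma handles the other cases.

A few statements in the source need a corrected constant, sign, or hypothesis. We prove the corrected statements, and Appendix A explains each change. The informal modeling examples in Sections 8 and 9 of the source are not part of the numbered list, and we do not treat them.

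## 2 PRELIMINARIES

Variables take values in standard Borel spaces, and logarithms are natural. We write $\mathrm H$ for entropy and $\mathrm{KL}(\mu\|\nu)=\mathbb E_\mu\log(\mu/\nu)$ for relative entropy, which is infinite unless $\mu\ll\nu$. A *cpd* is a conditional probability distribution.

Since $\log t\ge 1-1/t$ and $\mathbb E_\mu[\nu/\mu]\le1$, the expectation $\mathbb E_\mu\log(\mu/\nu)$ is well defined and lies in $[0,\infty]$. This is *Gibbs' inequality*. The same argument applies to conditional densities.

**Definition 1** (Richardson and Halpern 2021)**.** A PDG $\mathcal M$ consists of finitely many variables and edges. An edge $L$ has a possibly empty set $S_L$ of sources, a set $T_L$ of targets, a cpd $p_L(T_L|S_L)$, a confidence $\beta_L\in[0,\infty]$, and a structural weight $\alpha_L$. The *incompatibility* of a joint distribution $\mu$ and the *inconsistency* of $\mathcal M$ are
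$$\mathit{Inc}(\mu)=\sum_L\beta_L\,\mathbb E_{s\sim\mu(S_L)}\mathrm{KL}\big(\mu(T_L|s)\,\big\|\,p_L(T_L|s)\big),\qquad \langle\!\langle\mathcal M\rangle\!\rangle=\inf_\mu \mathit{Inc}(\mu),\tag{1}$$
with $0\cdot\infty=\infty\cdot0=0$. For discrete variables and $\gamma\ge0$, we also set
$$[\![\mathcal M]\!]_\gamma(\mu)=\mathit{Inc}(\mu)+\gamma\Big(\sum_L\alpha_L\mathrm H_\mu(T_L|S_L)-\mathrm H(\mu)\Big),\qquad\langle\!\langle\mathcal M\rangle\!\rangle_\gamma=\inf_\mu\,[\![\mathcal M]\!]_\gamma(\mu).$$

Each term of (1) is nonnegative, so $\langle\!\langle\mathcal M\rangle\!\rangle$ can only grow when an edge is added or a confidence is raised.

We write a PDG as a list of its cpds, with confidences other than $1$ as parenthesized superscripts. A confidence denoted by a letter is positive and finite unless we say otherwise. Edges of confidence zero are dropped from (1). An equation such as $X=x$ or $Y=f(X)$ stands for the corresponding point-mass cpd, with any positive confidence. All other cpds are given by jointly measurable densities with respect to a fixed $\sigma$-finite measure on each variable, which is counting measure for discrete variables.

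Equations and edges of infinite confidence are *hard*: they contribute either $0$ or $\infty$ to (1). The other edges are *soft*. Call $\mu$ *feasible* if $\mathit{Inc}(\mu)<\infty$. A feasible $\mu$ satisfies every hard edge. Along each soft edge $L$, it has a conditional density $\mu_L=\mu(T_L|S_L)$, and $p_L>0$ holds $\mu$-almost surely.

**Definition 2.** Let $\nu$ be a joint distribution that satisfies the hard edges and has a conditional density $\nu_L$ along each soft edge. Its *pointwise loss* is
$$\ell=\sum_{L\text{ soft}}\beta_L\log\frac{\nu_L}{p_L}.$$
We call $\nu$ a *witness*, with *profile* $c(W)$, if

1. $W$ is a possibly empty set of variables whose joint law is determined by the hard edges, and
2. $\ell=c(W)$ almost surely, under $\nu$ and under every feasible $\mu$.

**Lemma 1** (Witnesses Are Optimal)**.** *If $\nu$ is a witness for $\mathcal M$ with profile $c(W)$, then*
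$$\langle\!\langle\mathcal M\rangle\!\rangle=\mathit{Inc}(\nu)=\mathbb E_\nu\,c(W).$$

If the hard edges allow only one joint distribution, we may take $W$ to be all the variables and $c=\ell$. This is the *forced* case. Proofs are collected in Appendix C.

## 3 WITNESSES FOR STANDARD METRICS

Suppose we trust a distribution of $X$, and also hold a model with a hidden variable $Z$. The natural guess is to fill in $Z$ from the model's posterior, as in the E-step of EM (Neal and Hinton 1998). Then $Z$ cancels from the pointwise loss.

**Proposition 2** (Marginal Likelihood)**.**
$$\langle\!\langle D(X)^{(\infty)},\ p(X,Z)^{(\beta)}\rangle\!\rangle=\beta\,\mathrm{KL}\big(D\,\|\,p(X)\big).$$

**Corollary 2.1.** *We have $\langle\!\langle D(X)^{(\infty)},\,p(X)^{(\beta)}\rangle\!\rangle=\beta\,\mathrm{KL}(D\|p)$. If $X$ is discrete and $D$ is the empirical distribution of $x_1,\dots,x_N$, then, with or without the variable $Z$,*
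$$\langle\!\langle X=x,\ p(X,Z)\rangle\!\rangle=-\log p(x),\qquad \langle\!\langle D^{(\infty)},\ p(X,Z)\rangle\!\rangle+\mathrm H(D)=-\frac1N\sum_i\log p(x_i).$$
*With structural weights zero and any $\gamma\ge0$, this last cross entropy also equals both*
$$\langle\!\langle D^{(\infty)},\,p(X)\rangle\!\rangle_\gamma+(1+\gamma)\mathrm H(D)\qquad\text{and}\qquad[\![p(X)]\!]_\gamma(D)+(1+\gamma)\mathrm H(D).$$

With fully labeled data, the witness is forced.

**Proposition 3** (Supervised Cross Entropy)**.** *If $D$ is the empirical distribution of discrete pairs $(x_i,y_i)_{i=1}^N$, then*
$$\langle\!\langle D(X,Y)^{(\infty)},\ h(Y|X)\rangle\!\rangle=-\frac1N\sum_i\log h(y_i|x_i)-\mathrm H_D(Y|X).$$

Conditioning on an event multiplies a density by a constant on that event. This supplies the next witness.

**Proposition 4** (Log Accuracy)**.** *For measurable functions $f,h$ from inputs to labels,*
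$$\langle\!\langle D(X)^{(\beta)},\ Y=f(X),\ Y=h(X)\rangle\!\rangle=-\beta\log D(f=h).$$

For two Gaussian predictors, we try a third Gaussian. Its pointwise loss is a quadratic in $y$. The right variance removes the quadratic term, and the right mean removes the linear term.

**Proposition 5** (Gaussian Predictors)**.** *Let $p_i(Y|x)=\mathcal N(m_i(x),\sigma_i(x)^2I)$ on $\mathbb R^n$, for $i=1,2$, where $m_i$ and $\sigma_i>0$ are measurable. Put*
$$B=\beta_1+\beta_2,\qquad Q=\sqrt{\frac{\beta_2\sigma_1^2+\beta_1\sigma_2^2}{B}},\qquad G=\sigma_1^{\beta_2/B}\sigma_2^{\beta_1/B}.$$
*Then, for every input distribution $D$,*
$$\langle\!\langle D(X)^{(\infty)},\ p_1^{(\beta_1)},\ p_2^{(\beta_2)}\rangle\!\rangle=\mathbb E_D\left[nB\log\frac QG+\frac{\beta_1\beta_2}{2B}\,\frac{|m_1-m_2|^2}{Q^2}\right].\tag{2}$$

**Corollary 5.1** (Squared Error)**.** *With unit variances, (2) equals $\frac{\beta_1\beta_2}{2B}\,\mathbb E_D|m_1-m_2|^2$. The coefficient is $\frac14$ when both confidences are $1$, and $\frac12$ when both are $2$. For arbitrary variances, $Q\ge G$.*

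## 4 PRIORS AS REGULARIZERS

Fixing a parameter and trusting the data leaves one joint distribution. Its pointwise loss has one term for the model and one for the prior.

**Proposition 6.** *For discrete $\Theta$ and $\beta\ge0$,*
$$\langle\!\langle q(\Theta)^{(\beta)},\ \Theta=\theta,\ p(Y|\Theta),\ D(Y)^{(\infty)}\rangle\!\rangle=\mathrm{KL}\big(D\,\|\,p(Y|\theta)\big)-\beta\log q(\theta).$$

When $\mathrm H(D)$ is finite, the first term is the cross entropy minus $\mathrm H(D)$. For $q\propto e^{-U}$, the second is $\beta U(\theta)$ plus a constant. The choices $U=\theta^2/2$ and $U=|\theta|$ give L2 and L1 regularization.

## 5 WITNESSES FOR STATISTICAL DISTANCES

Between any two beliefs about the same variable, the normalized geometric mean is a witness. An input $X$ with a prescribed law adds no work, because the profile is allowed to depend on it.

**Proposition 7.** *Let $a=r/(r+s)$ and $C(x)=\int p(y|x)^a\,q(y|x)^{1-a}\,dy$. Then*
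$$\langle\!\langle D(X)^{(\infty)},\ p(Y|X)^{(r)},\ q(Y|X)^{(s)}\rangle\!\rangle=-(r+s)\,\mathbb E_D\log C(X).$$
*In particular, when $X$ has only one value,*
$$\Delta_{r,s}(p\|q):=\langle\!\langle p^{(r)},\,q^{(s)}\rangle\!\rangle=-(r+s)\log\int p^aq^{1-a}.\tag{3}$$

Write $R_a(p\|q)=\frac1{a-1}\log\int p^aq^{1-a}$ for the Rényi divergence. The Bhattacharyya distance is $\frac12R_{1/2}$, and the Chernoff divergence is $\sup_{0<a<1}(1-a)R_a$.

**Corollary 7.1.**

1. *$\Delta_{r,s}=s\,R_{r/(r+s)}$, and $R_a=\Delta_{a/(1-a),\,1}$ for $0<a<1$.*
2. *The Chernoff divergence is $\sup_{0<a<1}\Delta_{a,1-a}$.*
3. *$R_a$ is nondecreasing on $(0,1)$ and at most $\mathrm{KL}(p\|q)$ there. Twice the Bhattacharyya distance is at most $\min\{\mathrm{KL}(p\|q),\mathrm{KL}(q\|p)\}$.*
4. *If a cpd $f$ sends $p,q$ to $p',q'$, then $\Delta_{r,s}(p'\|q')\le\Delta_{r,s}(p\|q)$.*

Orders $a>1$ call for a negative confidence, and are treated in Appendix B.

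## 6 WITNESSES FOR VARIATIONAL OBJECTIVES

Let $X$ be discrete; the latent variable $Z$ need not be. For a model $p(X,Z)$ and an approximation $q(Z)$, put
$$\mathrm{ELBO}_{p,q}(x)=\mathbb E_q\log\frac{p(x,Z)}{q(Z)}.$$
For a prior $p(Z)$, an encoder $e(Z|X)$, a decoder $d(X|Z)$, and $\beta\ge0$, put
$$\mathcal L_\beta(x)=-\mathbb E_{e(Z|x)}\log d(x|Z)+\beta\,\mathrm{KL}\big(e(Z|x)\,\|\,p\big).$$
This is the $\beta$-VAE loss. At $\beta=1$ it is the negative ELBO of the autoencoder, and at $\beta=0$ it is the reconstruction error. All three witnesses below are forced.

**Proposition 8.** *For a sample $x$ and an empirical distribution $D$:*

1. $\langle\!\langle X=x,\ q(Z)^{(\infty)},\ p(X,Z)\rangle\!\rangle=-\mathrm{ELBO}_{p,q}(x)$.
2. $\langle\!\langle X=x,\ e(Z|X)^{(\infty)},\ p(Z)^{(\beta)},\ d(X|Z)\rangle\!\rangle=\mathcal L_\beta(x)$.
3. $\langle\!\langle D(X)^{(\infty)},\ e(Z|X)^{(\infty)},\ p(Z),\ d(X|Z)\rangle\!\rangle=\mathbb E_D\,\mathcal L_1(X)-\mathrm H(D)$.

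**Corollary 8.1.** *We have $\mathrm{ELBO}_{p,q}(x)\le\log p(x)$ and $\mathcal L_1(x)\ge-\log\int p(z)d(x|z)\,dz$. Both bounds also hold on average over a dataset.*

## 7 FREE ENERGY

Let $\Psi=(\phi_J,\theta_J)_J$ be a weighted factor graph on finite variables. Each factor $\phi_J(X_J)$ is nonnegative, and is strictly positive if its weight $\theta_J$ is negative. Assume that $n_J=\sum_{x_J}\phi_J(x_J)$ and $Z_\Psi=\sum_x\prod_J\phi_J(x_J)^{\theta_J}$ are positive, and put $\Pr_\Psi=Z_\Psi^{-1}\prod_J\phi_J^{\theta_J}$.

The PDG $\mathcal M_\Psi$ has an unconditional edge $p_J=\phi_J/n_J$ for each factor, with $\alpha_J=\beta_J=\theta_J$. Negative weights are inserted in the same formulas. At $\gamma=1$, the local entropies cancel and a single log ratio remains.

**Proposition 9.** *We have $\langle\!\langle\mathcal M_\Psi\rangle\!\rangle_1=-\log Z_\Psi+\sum_J\theta_J\log n_J$. For normalized factors, this is the free energy $-\log Z_\Psi$.*

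## 8 ARBITRARY COSTS

Given a measurable cost $k(x)\ge0$, the source introduces a binary variable $T$ with $\hat k(T{=}1|x)=e^{-k(x)}$. Once $T=1$ is asserted, the pointwise loss is the cost itself.

**Proposition 10.** $\langle\!\langle p(X)^{(\infty)},\ \hat k(T|X),\ T=1\rangle\!\rangle=\mathbb E_p\,k(X)$.

## 9 FINAL REMARKS

Witnesses explain why these inconsistencies look like training objectives. In each case there is a distribution whose pointwise loss ignores everything the optimizer is free to change. What remains is an average under a prescribed law, or simply a constant.

Lemma 1 assumes nothing about the shape of the graph, so it can be tried on new models. Finding a witness may still be hard, since computing inconsistency is intractable in general (Richardson, Halpern, and De Sa 2023).

# A THE FINE PRINT FOR THE ORIGINAL STATEMENTS

These remarks refer to the 2022 arXiv text of the source.

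**Gaussian constants.** For $n=1$, our (2) is the first formula of the source's Proposition 16. The second formula there has an extra leading factor of $\frac12$. The source's Proposition 7 likewise has $\frac12$ where unit confidences give $\frac14$. Indeed, the unit Gaussian centered midway between the predictions already has incompatibility $\frac14\mathbb E_D|m_1-m_2|^2$.

**Gaussian edges.** The source presents each predictor both as one edge out of $X$ and in stages, with the Gaussian parameters as intermediate variables. Its proof, at its equation (8), minimizes the score of the one-edge form. That is the form in our Proposition 5. The two forms agree if each map $x\mapsto(m_i(x),\sigma_i(x))$ is injective, since conditioning on the parameters is then the same as conditioning on $X$.

Otherwise the formula can fail for the staged form. Take $X$ uniform on $\{-1,1\}$, $m_1(x)=x$, $m_2(x)=0$, and unit variances and confidences, so that (2) equals $\frac14$. Let $\mu(Y|x)=\mathcal N(x/2,1)$. The first Gaussian edge costs $\frac18$. The second now has a constant source, so it costs $\mathrm{KL}(\mu(Y)\|\mathcal N(0,1))$. By strict convexity, this is less than $\frac18$.

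**Divergences.** The prefactor in the source's definition (5) of Rényi divergence should be $1/(a-1)$. The second identity of its Corollary 10.1 is for $0<a<1$. Its Corollary 10.2 needs a supremum: for strictly positive $p,q$ on a finite set, the printed infimum is always zero.

**Factor normalization.** The source's Proposition 14 omits the term $\sum_J\theta_J\log n_J$. Some such term is necessary, because rescaling a factor of nonzero weight changes $Z_\Psi$ and leaves $\mathcal M_\Psi$ unchanged.

**Structural weights.** The proof of the source's Proposition 19 takes both structural weights to be zero. Corollary 2.1 makes this explicit. Other weights add $\gamma(\alpha_p+\alpha_D)\mathrm H(D)$ to the inconsistency.

# B FURTHER RESULTS

The source introduces infinite confidence as a limit, and uses it in proofs as a constraint. For the PDGs above, the two readings agree.

**Proposition 11.** *Let $\mathcal M$ be a PDG from Propositions 2, 3, 5–8, or 10. Let $\mathcal M_b$ result from replacing each infinite confidence by $b$. Then $\langle\!\langle\mathcal M_b\rangle\!\rangle\to\langle\!\langle\mathcal M\rangle\!\rangle$ as $b\to\infty$.*

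One may also give one of two parallel edges a negative confidence. To avoid $\infty-\infty$, we then restrict the infimum to those $\mu$ for which both relative entropies are finite.

**Proposition 12.** *With this convention, (3) holds for all real $r,s$ with $r+s>0$, the integral being taken over $\{pq>0\}$.*

For $p\ll q$ and $a>1$, this gives $-R_a=\Delta_{a/(a-1),\,-1}$. Since $a/(a-1)$ decreases with $a$, the divergence $R_a$ is nondecreasing on $(1,\infty)$ too. By Jensen's inequality it is at least $\mathrm{KL}(p\|q)$ there, which joins the two ranges of orders. If $p\not\ll q$, then $R_a=\infty$ for $a>1$ by definition.

# C PROOFS

## C.1 The Main Result

**Proof of Lemma 1.** Let $\mu$ be feasible. Its hard edges contribute zero, and each $\log(\mu_L/p_L)$ is $\mu$-integrable. By Gibbs' inequality,
$$\mathit{Inc}(\mu)-\mathbb E_\mu\,\ell=\sum_{L\text{ soft}}\beta_L\,\mathbb E_\mu\log\frac{\mu_L}{\nu_L}\ \ge\ 0.$$
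Since $W$ has the same law under $\mu$ and $\nu$,
$$\mathit{Inc}(\mu)\ge\mathbb E_\mu\,c(W)=\mathbb E_\nu\,c(W)=\mathbb E_\nu\,\ell=\mathit{Inc}(\nu).$$
An infeasible $\mu$ has infinite score, so it satisfies $\mathit{Inc}(\mu)\ge\mathit{Inc}(\nu)$ as well. □

**Proof of Proposition 2.** Take $\nu=D(X)\,p(Z|X)$ and $W=X$. Wherever $p(X,Z)>0$,
$$\ell=\beta\log\frac{D(X)\,p(Z|X)}{p(X)\,p(Z|X)}=\beta\log\frac{D(X)}{p(X)}.$$
Where $p(x)=0$, choose any density for $p(Z|x)$. Both $\ell$ and the last expression are then $+\infty$ almost surely under $\nu$, and feasible distributions give such $x$ no mass. Apply Lemma 1. □

**Proof of Proposition 3.** The witness $\nu=D$ is forced, and $\ell=\log D(Y|X)-\log h(Y|X)$. □

**Proof of Proposition 4.** A feasible $\mu$ has $\mu(X)\ll D$ and is concentrated on $A=\{f=h\}$. If $D(A)=0$, there is no such $\mu$, and both sides are infinite. Otherwise, let $\nu$ draw $X$ from $D(\cdot\,|A)$ and set $Y=f(X)$. On $A$, we have $\ell=-\beta\log D(A)$. Apply Lemma 1 with $W$ empty. □

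**Proof of Proposition 5.** Suppress the dependence on $x$, and let $w_i=\beta_i/\sigma_i^2$. Let $\nu$ draw $X$ from $D$, and then $Y$ from $\mathcal N(m,\sigma^2I)$, where
$$m=\frac{w_1m_1+w_2m_2}{w_1+w_2},\qquad \frac B{\sigma^2}=w_1+w_2,\quad\text{that is,}\quad\sigma=\frac{\sigma_1\sigma_2}{Q}.$$
Taking logarithms of the three densities gives
$$\ell=n\sum_i\beta_i\log\frac{\sigma_i}{\sigma}+\frac12\sum_iw_i\big(|y-m_i|^2-|y-m|^2\big).$$
The gradient in $y$ is $\sum_iw_i(m-m_i)=0$. So $\nu$ is a witness with $W=X$, and we may read off its profile at $y=m$:
$$c=n\Big(\beta_1\log\frac Q{\sigma_2}+\beta_2\log\frac Q{\sigma_1}\Big)+\frac12\,\frac{w_1w_2}{w_1+w_2}\,|m_1-m_2|^2.$$
The first term is $nB\log(Q/G)$, and $w_1w_2/(w_1+w_2)=\beta_1\beta_2/(BQ^2)$. Lemma 1 gives (2). □

**Proof of Proposition 6.** The witness $\nu=\delta_\theta(\Theta)D(Y)$ is forced, and $\ell=\log\frac{D(Y)}{p(Y|\theta)}-\beta\log q(\theta)$. □

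**Proof of Proposition 7.** By the AM–GM inequality, $C(x)\le1$. Take $\nu(X)=D$ and $W=X$. Where $C(x)>0$, put $\nu(y|x)=p(y|x)^aq(y|x)^{1-a}/C(x)$. Then, wherever $pq>0$,
$$\ell=(r+s)\log\frac{\nu(Y|X)}{p(Y|X)^a\,q(Y|X)^{1-a}}=-(r+s)\log C(X).$$
Where $C(x)=0$, the two cpds are mutually singular, so feasible distributions give such $x$ no mass. Put $\nu(Y|x)=p(Y|x)$ there, so that $\ell=+\infty=-(r+s)\log C(x)$ almost surely under $\nu$. Apply Lemma 1. □

**Proof of Proposition 8.** The forced witnesses and their pointwise losses are as follows.

1. $\nu=\delta_x(X)\,q(Z)$, with $\ell=\log\frac{q(Z)}{p(x,Z)}$.
2. $\nu=\delta_x(X)\,e(Z|x)$, with $\ell=\beta\log\frac{e(Z|x)}{p(Z)}-\log d(x|Z)$.
3. $\nu=D(X)\,e(Z|X)$, with $\ell=\log\frac{\nu(Z)\,\nu(X|Z)}{p(Z)\,d(X|Z)}=\log D(X)+\log\frac{e(Z|X)}{p(Z)\,d(X|Z)}$.

In each case, take the expectation under $\nu$. □

**Proof of Proposition 9.** We have $\mathrm{KL}(\mu(X_J)\|p_J)+\mathrm H_\mu(X_J)=-\mathbb E_\mu\log p_J$. Hence
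$$[\![\mathcal M_\Psi]\!]_1(\mu)=\mathbb E_\mu\log\frac{\mu}{\prod_Jp_J^{\theta_J}}=\mathrm{KL}(\mu\|{\Pr}_\Psi)-\log Z_\Psi+\sum_J\theta_J\log n_J.$$
The relative entropy is nonnegative, and vanishes at $\mu=\Pr_\Psi$. □

The same proof covers countable variables, when the weights are nonnegative, $n_J$ and $Z_\Psi$ are finite, and $\mu$ ranges over distributions of finite entropy. In that case the infimum is approached by conditioning $\Pr_\Psi$ on growing finite sets.

**Proof of Proposition 10.** The witness $\nu=p(X)\,\delta_1(T)$ is forced, and $\ell=-\log e^{-k(X)}=k(X)$. □

## C.2 The Corollaries

**Proof of Corollary 2.1.** In Proposition 2, take $Z$ to have one value, or take $D$ to be $\delta_x$ or empirical. A point-mass edge has the same effect at every positive confidence, and $\mathrm{KL}(D\|p)+\mathrm H(D)=-\mathbb E_D\log p$. For the last claim, the hard edge forces $\mu=D$, whose score is $\mathrm{KL}(D\|p)-\gamma\mathrm H(D)=[\![p]\!]_\gamma(D)$. □

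**Proof of Corollary 5.1.** Unit variances give $Q=G=1$. For the last claim, take constant parameters with $m_1=m_2$, and use the nonnegativity of (1). □

**Proof of Corollary 7.1.** Parts 1 and 2 are substitutions in (3).

For part 3, we argue as the source does. The quantity $\Delta_{r,s}$ is nondecreasing in each confidence, and $a/(1-a)$ increases with $a$. Moreover $\Delta_{1,1}=R_{1/2}$, while $\Delta_{\infty,1}=\mathrm{KL}(p\|q)$ and $\Delta_{1,\infty}=\mathrm{KL}(q\|p)$ by Corollary 2.1.

Part 4 is the classical data-processing inequality. Take densities of $p',q'$ with respect to their sum. The measure $p(x)^aq(x)^{1-a}\,dx\,f(dy|x)$ is absolutely continuous with respect to both $p(x)\,dx\,f(dy|x)$ and $q(x)\,dx\,f(dy|x)$. It is therefore concentrated on $\{p'(y)q'(y)>0\}$. On that set put $t=q'(y)/p'(y)$. By AM–GM,
$$p(x)^aq(x)^{1-a}\le a\,p(x)\,t^{1-a}+(1-a)\,q(x)\,t^{-a}.$$
Integrating over the set against $dx\,f(dy|x)$ gives $\int p^aq^{1-a}\le\int (p')^a(q')^{1-a}$. Now use (3). □

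**Proof of Corollary 8.1.** As in the source, delete the edge $q$ from Proposition 8(1). This cannot raise the inconsistency, and by Corollary 2.1 it leaves $-\log p(x)$. For the autoencoder, apply this bound to the model $p(Z)d(X|Z)$ with $q=e(Z|x)$. Averaging over $x$ gives the dataset versions. □

## C.3 The Further Results

**Proof of Proposition 11.** Clearly $\langle\!\langle\mathcal M_b\rangle\!\rangle\le\langle\!\langle\mathcal M\rangle\!\rangle$. Let $\nu$ and $c(W)$ be the witness and profile for $\mathcal M$ from Appendix C.1. Let $\mu$ be feasible for $\mathcal M_b$, so that it still satisfies the equations.

The relaxed edges contribute exactly $b\,\mathrm{KL}(\mu(W)\|\nu(W))$. In Proposition 8(3), this is because their two log ratios add. In every other case there is one relaxed edge, and its target is all of $W$, apart from any variable held constant. In particular, $u=d\mu(W)/d\nu(W)$ exists.

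The identity $\ell=c(W)$ still holds $\mu$-almost surely, since $\mu(W)\ll\nu(W)$ and the soft cpds are positive under $\mu$. As in the proof of Lemma 1, the remaining edges contribute at least $\mathbb E_\mu c$. Applying $\log t\ge1-1/t$ at $t=ue^{c/b}$, we get
$$\mathit{Inc}_{\mathcal M_b}(\mu)\ \ge\ \mathbb E_\mu[\,b\log u+c\,]\ \ge\ \mathbb E_\nu\big[\,b\,(1-e^{-c/b})\,\big].$$

As $b$ grows, the last integrand increases to $c$. It is integrable when $b$ equals the total soft confidence $B$ of $\mathcal M$, because AM–GM gives
$$\mathbb E_\nu\,e^{-\ell/B}\le\sum_{L\text{ soft}}\frac{\beta_L}{B}\,\mathbb E_\nu\frac{p_L}{\nu_L}\le1.$$
By monotone convergence, the lower bound tends to $\mathbb E_\nu c=\langle\!\langle\mathcal M\rangle\!\rangle$. □

**Proof of Proposition 12.** Let $g=p^aq^{1-a}$ on $\{pq>0\}$, let $g=0$ elsewhere, and put $C=\int g$. If $C=0$, no $\mu$ is allowed, and both sides are $+\infty$.

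Otherwise, an allowed $\mu$ has score $(r+s)\,\mathbb E_\mu\log(\mu/g)$. This is at least $-(r+s)\log C$, by Gibbs' inequality if $C<\infty$ and trivially if $C=\infty$.

For the reverse inequality, let $A_j=\{pq>0,\ 1/j\le p/q\le j\}$ and $C_j=\int_{A_j}g$. On $A_j$, both $g/p$ and $g/q$ are bounded above and away from zero. So for large $j$, the distribution $g\mathbf 1_{A_j}/C_j$ is allowed. Its score is $-(r+s)\log C_j$, and $C_j$ increases to $C$. □
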